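\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\cal E}}
\newcommand{\D}{{\rm D}}

\title{A Rellich Theorem for Semidefinite Nuclear Norm Optimization, with Application to the Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonlinear semidefinite nuclear norm composite optimization problems with real analytic data, without assuming strict complementarity. We prove that a KKT point splits into finitely many one-sided analytic arcs under every analytic one-parameter perturbation if and only if the KKT system is regular in the sense of the B-subdifferential. Under constraint nondegeneracy and the strong second order sufficient condition, the KKT path is unique and is a convergent power series on each side, and the first derivative that jumps, if any, has odd order. Under the same two conditions, each iterate of the augmented Lagrangian method with exact local minimization, from any fixed initial multiplier, is a convergent power series in $1/c$ for large penalty parameters $c$, and the central path is analytic in the square root of the barrier parameter. Examples show that fractional powers of $1/c$ can appear when either condition is weakened.

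\vskip 12pt
\noindent\textbf{Key words}: Semidefinite nuclear norm composite optimization, strict complementarity, analytic perturbation theory, augmented Lagrangian method, central path.
\end{abstract}

\section{Introduction}

Matrix optimization problems are often solved along a one-parameter family. The parameter may be a regularization weight, a barrier parameter or the reciprocal of a penalty parameter. The delicate points of such a family are those where a rank changes and strict complementarity fails. This paper describes the solution path at these points. We begin with the composite optimization problem
\[
\mbox{(COP)}\qquad \min\ f(x)+\Theta(G(x)),
\]
where $\E$ is a Euclidean space, $f:\R^n\to\R$ and $G:\R^n\to\E$ are real analytic, and $\Theta$ is a proper closed convex function on $\E$. Its Lagrangian is $L(x,y)=f(x)+\langle y,G(x)\rangle$, and its augmented Lagrangian with penalty parameter $c>0$ is
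\begin{equation}\label{al}
L_c(x,y)=f(x)+\min_{z\in\E}\Big\{\Theta(z)+\langle y,G(x)-z\rangle+\frac c2\|G(x)-z\|^2\Big\}.
\end{equation}
Given $y^{j-1}$, the augmented Lagrangian method finds a local minimizer $x^j$ of $L_c(\cdot,y^{j-1})$, takes the corresponding minimizer $z^j$ in (\ref{al}), and puts $y^j=y^{j-1}+c(G(x^j)-z^j)$. Hence
\begin{equation}\label{step}
\nabla_xL(x^j,y^j)=0,\qquad y^j\in\partial\Theta\big(G(x^j)+c^{-1}(y^{j-1}-y^j)\big).
\end{equation}
One step of the method is therefore a perturbation of the Karush-Kuhn-Tucker (KKT) system with parameter $t=1/c$.

For nonlinear programming, the dependence on such a parameter is classical. Under linear independence, second order sufficiency and strict complementarity, the implicit function theorem makes the solution analytic. This underlies the extrapolation methods of Fiacco and McCormick \cite{FM} and the analysis of multiplier methods by Bertsekas \cite{B82}. If strict complementarity is dropped and the strong second order condition is assumed, the solution is a selection from finitely many analytic functions, one for each active set; see Kojima \cite{Koj}.

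For semidefinite programming, the implicit function theorem still applies under strict complementarity \cite{Sh}. Without it, the active set argument is unavailable, since the projection onto the semidefinite cone is not a selection from finitely many smooth mappings. Sun \cite{Sun} proved that constraint nondegeneracy and the strong second order sufficient condition characterize strong regularity at a local minimizer, and Cui and Ding \cite{CD} extended this to composite matrix problems. Strong semismoothness and second order directional derivatives of the relevant matrix functions were obtained in \cite{SS} and \cite{ZZX}. More recently, Bao et al.\ \cite{BDFL} analyzed the KKT system on strata of fixed inertia. These results do not say whether a path arriving at a lower stratum can contain a term such as $t^{7/2}$.

For the augmented Lagrangian method, Sun et al.\ \cite{SSZ} derived from these two conditions a linear rate with ratio $O(1/c)$. Zhang, Zhang and Wu \cite{ZZW}, whose paper is our starting point, extended this to nuclear norm composite problems by expanding the generalized Hessian of the dual function as $-c^{-1}I+O(c^{-2})$. Linear convergence has since been proved under weaker hypotheses \cite{KS,WD,HS}. All these works bound the leading term of the error. To our knowledge, it was not known whether a full expansion in powers of $1/c$ exists.

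We settle these questions for the nonlinear semidefinite nuclear norm composite optimization problem
\[
\mbox{(SDNOP)}\qquad \min\ f(x)+\|F(x)\|_*\quad{\rm s.t.}\quad h(x)=0,\quad g(x)\in{\cal S}^p_+,
\]
where $f$, $F:\R^n\to{\cal S}^q$, $h:\R^n\to\R^m$ and $g:\R^n\to{\cal S}^p$ are real analytic. Here ${\cal S}^p$ is the space of symmetric matrices of order $p$, and ${\cal S}^p_+$ is its positive semidefinite cone. Rellich's theorem states that the eigenvalues of an analytic one-parameter family of symmetric matrices contain no fractional powers, even where they collide. Theorem \ref{main} gives a necessary and sufficient condition for a KKT point of (SDNOP) to have the same property. Under nondegeneracy and the strong second order sufficient condition, we then determine the exact order of the kink in the path, and we obtain convergent series for the central path and for the augmented Lagrangian iterates. The weaker hypotheses of \cite{KS} do not suffice for the last conclusion.

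Section 2 proves a general theorem for (COP) under two basic assumptions on the proximal mapping. Section 3 verifies them for (SDNOP) and discusses regularity conditions. Section 4 contains the results on solution paths and on the augmented Lagrangian method, with two counterexamples. Section 5 concludes.

\section{General discussions on analytic dependence}

An {\it analytic arc} is a mapping of small $t\ge0$ given by a convergent power series in $t$. A {\it Puiseux arc} is given by a convergent power series in $t^{1/N}$ for some integer $N\ge 1$. A Puiseux arc that is not analytic can be written as
\begin{equation}\label{puis}
\xi(t)=\xi_0(t)+t^\sigma v+o(t^\sigma),
\end{equation}
where $\xi_0$ is a polynomial, $\sigma>0$ is a rational number that is not an integer, and $v\ne0$.

``Subanalytic'' will mean globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic functions on compact boxes, and it is closed under Boolean operations and projections. We use cell decomposition, the existence of subanalytic selections, and curve selection by analytic arcs. We also use the fact that a bounded subanalytic function of $t>0$ agrees with a Puiseux arc for small $t$. See \cite{DM} for these facts.

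Let $P=(I+\partial\Theta)^{-1}$ be the proximal mapping of $\Theta$. It is nonexpansive, and we suppose in this section that it is semialgebraic. Its B-subdifferential $\partial_BP(w)$ is the set of limits of $\D P(w')$ as $w'\to w$ through points of differentiability. Fix a KKT point $(\bar x,\bar y)$, so that $\nabla_xL(\bar x,\bar y)=0$ and $\bar y\in\partial\Theta(G(\bar x))$. Put
\[
\bar z=G(\bar x),\quad \bar w=\bar z+\bar y,\quad H=\nabla^2_{xx}L(\bar x,\bar y),\quad J=\D G(\bar x).
\]
An {\it analytic deformation} of the KKT system is a system
\begin{equation}\label{def}
a(x,y,t)=0,\qquad y\in\partial\Theta(b(x,y,t)),
\end{equation}
where $a$ and $b$ are analytic near $(\bar x,\bar y,0)$, $a(x,y,0)=\nabla_xL(x,y)$ and $b(x,y,0)=G(x)$. One example is (\ref{step}). Another is the KKT system of an {\it analytic perturbation of the data}, that is, of functions $f(x,t)$ and $G(x,t)$ that are analytic and equal $f$ and $G$ at $t=0$.

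With $w=b+y$, the inclusion in (\ref{def}) says that $b=P(w)$. Thus (\ref{def}) is equivalent to $\Phi(\xi,t)=0$, where $\xi=(x,w)$ and
\begin{equation}\label{Phi}
\Phi(\xi,t)=\big(a(x,w-P(w),t),\ b(x,w-P(w),t)-P(w)\big).
\end{equation}
Let $\bar\xi=(\bar x,\bar w)$. For a linear operator $W$ on $\E$, define
\[
{\cal A}_W(d,\eta)=\big(Hd+J^*(\eta-W\eta),\ Jd-W\eta\big).
\]
We call $(\bar x,\bar y)$ {\it B-regular} if ${\cal A}_W$ is nonsingular for every $W\in\partial_BP(\bar w)$. This is the type of regularity used for semismooth Newton methods \cite{Qi}. It does not require the perturbed system to have a unique solution.

The two basic assumptions concern $P$ alone.

\medskip\noindent{\bf Assumption B1.} If $w(t)$ is an analytic arc, then so is $P(w(t))$.

\medskip\noindent{\bf Assumption B2.} If $w(t)$ is an analytic arc, $\eta\in\E$, and $\sigma>0$ is rational but not an integer, then there is $W\in\partial_BP(w(0))$ such that
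\begin{equation}\label{B2}
P(w(t)+t^\sigma\eta)=P(w(t))+t^\sigma W\eta+o(t^\sigma).
\end{equation}

We first treat the invertible case, where B2 is not needed. The argument is a one-sided form of the inverse mapping theorem of Fukui, Kurdyka and Paunescu \cite{FKP}.

\begin{lemma}\label{inv}
Let $\Phi(\xi,t)$ be any Lipschitz subanalytic mapping near $(\bar\xi,0)$, with values in the space of $\xi$ and with $\Phi(\bar\xi,0)=0$. Suppose that $\Phi$ maps analytic arcs starting at $(\bar\xi,0)$ to analytic arcs, and that near this point
\begin{equation}\label{low}
\|\xi-\xi'\|\le C\|\Phi(\xi,t)-\Phi(\xi',t)\|.
\end{equation}
Then for small $|t|$ the equation $\Phi(\xi,t)=0$ has a unique solution $\xi(t)$ near $\bar\xi$, and both $\xi(t)$ and $\xi(-t)$ are analytic arcs.
\end{lemma}

\pf The mapping $(\xi,t)\mapsto(\Phi(\xi,t),t)$ is continuous and injective, so it is open by invariance of domain. Hence $\xi(t)$ exists and is unique. It is continuous and subanalytic, and therefore a Puiseux arc. If it had the form (\ref{puis}), then (\ref{low}) and Lipschitz continuity would bound $\|\Phi(\xi_0(t),t)\|$ above and below by positive multiples of $t^\sigma$. This is impossible for an analytic arc. The same argument applies to $\xi(-t)$. \qed

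\begin{theorem}\label{gen}
Suppose that $P$ is semialgebraic, that Assumptions B1 and B2 hold, and that $(\bar x,\bar y)$ is B-regular. Then for every analytic deformation there are a neighborhood of $(\bar x,\bar y)$ and $\tau>0$ such that the solutions of (\ref{def}) in this neighborhood with $0<t<\tau$ form finitely many (possibly no) analytic arcs, all starting at $(\bar x,\bar y)$.
\end{theorem}

\pf We first show that every Puiseux arc of solutions starting at $(\bar x,\bar y)$ is analytic. The corresponding $\xi(t)=(x(t),w(t))$ is a Puiseux arc. Suppose that it has the form (\ref{puis}) with $v=(d,\eta)$. By B2, the Lipschitz continuity of $P$ and the smoothness of $a$ and $b$, there is $W\in\partial_BP(\bar w)$ with
\[
0=\Phi(\xi(t),t)=\Phi(\xi_0(t),t)+t^\sigma{\cal A}_Wv+o(t^\sigma).
\]
Since ${\cal A}_Wv\ne0$, the arc $\Phi(\xi_0(t),t)$ vanishes to order exactly $\sigma$. But it is analytic by B1, a contradiction. So $\xi(t)$ is analytic, and by B1 so is $y(t)=w(t)-P(w(t))$.

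Next, $(\bar x,\bar y)$ is an isolated KKT point. Otherwise curve selection gives a nonconstant analytic arc of KKT points starting there. Replacing its parameter by $t^{1/N}$ with $N$ large gives a nonanalytic Puiseux arc that solves the constant deformation, which we have just excluded.

Choose a small closed ball around $(\bar x,\bar y)$ containing no other KKT point, and let $S_t$ be the set of solutions of (\ref{def}) in it. Every subanalytic selection of $S_t$ is a Puiseux arc whose limit lies in $S_0=\{(\bar x,\bar y)\}$. Hence every such selection is analytic.

Suppose that $S_t$ is infinite for arbitrarily small $t>0$. By cell decomposition, some coordinate projection of $S_t$ contains an interval $(\alpha(t),\beta(t))$ for all small $t>0$, where $\alpha<\beta$ are subanalytic. For large $N$, both $(\alpha+\beta)/2$ and $(\alpha+\beta)/2+t^{N+1/2}$ lie in this interval. Each is then a coordinate of a subanalytic selection of $S_t$. They cannot both be analytic, so $S_t$ is finite for small $t$. By cell decomposition again, it consists of finitely many subanalytic selections. \qed

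\section{Variational analysis for SDNOP}

Problem (SDNOP) is the case of (COP) with $\E={\cal S}^q\times\R^m\times{\cal S}^p$, $G=(F,h,g)$ and
\[
\Theta(Z,u,S)=\|Z\|_*+\delta_{\{0\}}(u)+\delta_{{\cal S}^p_+}(S),
\]
where $\delta$ denotes an indicator function. Any of the three blocks may be absent. We write multipliers as $y=(Y,\mu,-\Gamma)$.

\subsection{The proximal mapping along analytic arcs}

The mapping $P$ is semialgebraic and vanishes on the middle block. On the two matrix blocks it applies to the eigenvalues the functions
\begin{equation}\label{pi}
\pi(\lambda)=\lambda+\tfrac12(|\lambda-1|-|\lambda+1|)\qquad\mbox{and}\qquad\pi(\lambda)=\tfrac12(\lambda+|\lambda|),
\end{equation}
respectively. We call $\pm1$ the {\it kinks} of the first block and $0$ the kink of the last. Recall that $P$ is differentiable exactly when no eigenvalue is a kink. In an eigenbasis, its derivative then multiplies the $(i,j)$ entry by the divided difference
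\[
\pi[\lambda_i,\lambda_j]=\frac{\pi(\lambda_i)-\pi(\lambda_j)}{\lambda_i-\lambda_j},\qquad \pi[\lambda,\lambda]=\pi'(\lambda).
\]
We also recall Rellich's theorem \cite[Chapter II, Section 6]{Kato}: a real symmetric matrix depending analytically on $t$ near $0$ equals $U(t)\Lambda(t)U(t)^T$, where $U$ is orthogonal, $\Lambda={\rm Diag}(\lambda_i)$, and both are analytic.

\begin{prop}\label{B12}
The mapping $P$ of (SDNOP) satisfies Assumptions B1 and B2. If, in B2, each difference between an eigenvalue of $w(t)$ and a kink of its block vanishes to order less than $\sigma$, then one may take $W=\lim_{t\downarrow0}\D P(w(t))$.
\end{prop}

\pf It suffices to consider one matrix block. Write $w(t)=U(t)\Lambda(t)U(t)^T$ by Rellich's theorem. For small $t\ge0$, each $\lambda_i(t)$ stays in a closed interval on which $\pi$ is affine. This proves B1.

To prove B2, put $\varepsilon=t^\sigma$. Since $P$ is Lipschitz and commutes with orthogonal conjugation, we may replace $\eta$ by $U(0)^T\eta U(0)$ and assume that $U(t)=I$. For a kink $\kappa$, let
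\[
\beta_\kappa=\{i:\ \lambda_i(t)-\kappa=o(\varepsilon)\}.
\]
A nonzero analytic function vanishes to integer order, and $\sigma$ is not an integer. Therefore
\begin{equation}\label{gap}
|\lambda_i(t)-\kappa|/\varepsilon\to\infty\qquad\mbox{for } i\notin\beta_\kappa.
\end{equation}
At the cost of an error $o(\varepsilon)$ in (\ref{B2}), we may assume that $\lambda_i(t)\equiv\kappa$ for $i\in\beta_\kappa$. After a constant rotation within each $\beta_\kappa$, the principal submatrices $\eta_{\beta_\kappa\beta_\kappa}$ are diagonal.

For $i$ in some $\beta_\kappa$, choose $s_i\in\{-1,1\}$ with $s_i\eta_{ii}\ge0$ and put $\hat\lambda_i=\lambda_i+\varepsilon s_i$. For all other $i$, put $\hat\lambda_i=\lambda_i$. Then $P$ is differentiable at $\hat\Lambda(t)={\rm Diag}(\hat\lambda_i)$ for small $t>0$. The derivative $\D P(\hat\Lambda(t))$ is bounded and subanalytic in $t$, so it converges to some $W\in\partial_BP(w(0))$. We claim that
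\begin{equation}\label{claim}
P(\Lambda+\varepsilon\eta)-P(\Lambda)=\varepsilon\,\D P(\hat\Lambda)\eta+o(\varepsilon).
\end{equation}
By (\ref{pi}), it is enough to prove this with $P$ replaced by the matrix function $|\cdot-\kappa I|$. After a shift we may take $\kappa=0$, and we write $\beta=\beta_\kappa$. The matrix $\Delta=(|\Lambda+\varepsilon\eta|-|\Lambda|)/\varepsilon$ is bounded, and we must show that
\begin{equation}\label{entry}
\Delta_{ij}=\frac{\hat\lambda_i+\hat\lambda_j}{|\hat\lambda_i|+|\hat\lambda_j|}\,\eta_{ij}+o(1).
\end{equation}
As in \cite{SS}, we square the absolute value. This gives
\begin{equation}\label{syl}
|\Lambda|\Delta+\Delta|\Lambda|+\varepsilon\Delta^2=\Lambda\eta+\eta\Lambda+\varepsilon\eta^2.
\end{equation}
If $(i,j)\notin\beta\times\beta$, then $\varepsilon=o(|\lambda_i|+|\lambda_j|)$ by (\ref{gap}). Dividing the $(i,j)$ entry of (\ref{syl}) by $|\lambda_i|+|\lambda_j|$ and using $\hat\Lambda-\Lambda=O(\varepsilon)$, we get (\ref{entry}). In particular,
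\[
\Delta_{ij}={\rm sign}(\lambda_i)\,\eta_{ij}+o(1)\qquad\mbox{for } i\notin\beta,\ j\in\beta.
\]
The $\beta\times\beta$ block of (\ref{syl}) reads $(\Delta^2)_{\beta\beta}=(\eta^2)_{\beta\beta}$. Together with the last display, it yields $(\Delta_{\beta\beta})^2\to(\eta_{\beta\beta})^2$. Moreover $\Delta_{\beta\beta}=|\Lambda+\varepsilon\eta|_{\beta\beta}/\varepsilon$ is positive semidefinite. By continuity of the square root,
\[
\Delta_{\beta\beta}\to|\eta_{\beta\beta}|={\rm Diag}(s_i\eta_{ii}),
\]
which is (\ref{entry}) on $\beta\times\beta$. This proves (\ref{claim}), and hence B2. Under the hypothesis of the last assertion all $\beta_\kappa$ are empty, so $\hat\Lambda=\Lambda$. \qed

\subsection{Regularity conditions for (SDNOP)}

Express each matrix block in an eigenbasis of the corresponding block of $\bar w$, with eigenvalues $\lambda_i$. Call $(i,j)$ a {\it kink pair} if $\lambda_i=\lambda_j$ is a kink. For every other pair, put $\omega_{ij}=\pi[\lambda_i,\lambda_j]\in[0,1]$. We obtain an orthogonal decomposition
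\[
\E=\E_0\oplus\E_+\oplus\E_K.
\]
Here $\E_K$ carries the kink pairs, $\E_+$ carries the pairs with $\omega_{ij}>0$, and $\E_0$ carries the pairs with $\omega_{ij}=0$ together with $\R^m$. Let $\Omega$ be the operator on $\E_0\oplus\E_+$ that vanishes on $\E_0$ and multiplies entries in $\E_+$ by $\omega_{ij}$. These objects do not depend on the eigenbasis.

Strict complementarity means that $\E_K=\{0\}$. The space $\E_+^\perp$ consists of the elements whose matrix blocks are supported on the kernels of $F(\bar x)$ and $g(\bar x)$. Hence it contains both $\partial\Theta(\bar z)-\bar y$ and the normal cone to ${\rm dom}\,\Theta$ at $\bar z$. Define
\[
\Upsilon(\zeta)=\sum_{\omega_{ij}>0}\frac{1-\omega_{ij}}{\omega_{ij}}\,\zeta_{ij}^2,
\]
where the sum runs over ordered pairs in both matrix blocks.

\medskip\noindent{\bf Assumption (sdnop-A1)} (constraint nondegeneracy). $J\R^n+\E_+=\E$, or equivalently $\ker J^*\cap\E_+^\perp=\{0\}$.

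\medskip\noindent{\bf Assumption (sdnop-A2)} (strong second order sufficient condition). $\langle d,Hd\rangle+\Upsilon(Jd)>0$ for all $d\ne0$ with $Jd\in\E_+\oplus\E_K$.

\medskip
We abbreviate these to A1 and A2. They are the two conditions of \cite{ZZW}, with the curvature term written as an explicit quadratic form. On the semidefinite block, $\Upsilon$ is the usual sigma term \cite{Sun}. On the nuclear norm block, its weights are the limits of the weights $c[\Delta_{1/c}]_{ij}$ computed in \cite[Section 4]{ZZW}.

Let ${\cal W}$ be the compact convex set of operators $\Omega\oplus W_K$, where $W_K$ is self-adjoint on $\E_K$ and $0\preceq W_K\preceq I$. For later use, let $P_t$ be obtained from $P$ by replacing the second function in (\ref{pi}) with $\frac12(\lambda+\sqrt{\lambda^2+4t^2})$. Thus $P_0=P$. Finally, let $K\in\E_K$ be the diagonal element whose entries are $-1$ at the kinks $1$ and $0$, and $+1$ at the kink $-1$. It moves each kink eigenvalue into the region where $\pi=0$.

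\begin{lemma}\label{W}
Every limit of derivatives $\D P_t(w)$ as $(w,t)\to(\bar w,0)$ belongs to ${\cal W}$. The operators $W^0=\Omega\oplus0$ and $W^1=\Omega\oplus I$ belong to $\partial_BP(\bar w)$.
\end{lemma}

\pf Pass to a subsequence along which the eigenbases and the divided differences converge. All divided differences lie in $[0,1]$. The scalar functions converge to $\pi$ uniformly, and in $C^1$ away from the kinks, so the divided differences of a pair that is not a kink pair converge to $\omega_{ij}$. This proves the first assertion. The operators $W^0$ and $W^1$ are the limits of $\D P(\bar w+sK)$ and $\D P(\bar w-sK)$ as $s\downarrow0$. \qed

The next proposition follows the arguments of Sun \cite{Sun} and of Chan and Sun \cite{CS}.

\begin{prop}\label{reg}
\begin{description}
\item[(i)] B-regularity implies A1. Under A1, ${\cal A}_W(0,\eta)=0$ with $W\in{\cal W}$ implies $\eta=0$.
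\item[(ii)] A1 and A2 imply B-regularity. They also imply (\ref{low}) for the mapping (\ref{Phi}) of every deformation, even if $P$ is replaced by $P_t$.
\item[(iii)] If $H\succeq0$, then B-regularity implies A2.
\end{description}
\end{prop}

\pf (i) If $\eta\in\ker J^*\cap\E_+^\perp$, then ${\cal A}_{W^0}(0,\eta)=0$. Conversely, ${\cal A}_W(0,\eta)=0$ gives $W\eta=0$ and $J^*\eta=0$, and $W\eta=0$ forces $\eta\in\E_+^\perp$.

(ii) Let $W\in{\cal W}$ and ${\cal A}_W(d,\eta)=0$. Then $Jd=W\eta\in\E_+\oplus\E_K$, and
\[
0=\langle d,Hd\rangle+\langle W\eta,\eta-W\eta\rangle\ge\langle d,Hd\rangle+\Upsilon(Jd).
\]
So $d=0$ by A2, and $\eta=0$ by (i). By compactness, the inverses ${\cal A}_W^{-1}$ are uniformly bounded on ${\cal W}$. Lemma \ref{W}, the convexity of ${\cal W}$ and the mean value theorem for Lipschitz mappings give
\[
\Phi(\xi,t)-\Phi(\xi',t)={\cal A}_W(\xi-\xi')+o(\|\xi-\xi'\|)
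\]
as $\xi,\xi'\to\bar\xi$ and $t\to0$, where $W\in{\cal W}$ depends on $(\xi,\xi',t)$. This proves (\ref{low}).

(iii) If $d$ violates A2, then $Hd=0$ and $\Upsilon(Jd)=0$. Hence $W^1Jd=Jd$ and ${\cal A}_{W^1}(d,Jd)=0$. \qed

\section{On solution paths and the augmented Lagrangian method for SDNOP}

Throughout this section, $(\bar x,\bar y)$ is a KKT point of (SDNOP) and the data are real analytic.

\subsection{Solution paths}

\begin{theorem}\label{main}
The following statements are equivalent.
\begin{description}
\item[(a)] The point $(\bar x,\bar y)$ is B-regular.
\item[(b)] For every analytic deformation, the solutions near $(\bar x,\bar y)$ with small $t>0$ form finitely many (possibly no) analytic arcs starting at $(\bar x,\bar y)$.
\item[(c)] For every analytic perturbation of the data, every Puiseux arc of KKT points starting at $(\bar x,\bar y)$ is analytic.
\end{description}
They hold under A1 and A2. If $H\succeq0$, they are equivalent to A1 and A2 together.
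\end{theorem}

\pf Theorem \ref{gen} and Proposition \ref{B12} show that (a) implies (b), and (b) clearly implies (c). The last two assertions follow from Proposition \ref{reg}. It remains to construct a nonanalytic arc when (a) fails.

Suppose first that A1 fails, and take $0\ne\eta\in\ker J^*\cap\E_+^\perp$. On the kernel of $F(\bar x)$, the first block of $\bar y+tK$ has spectral norm at most $1-t$ for small $t>0$. On the kernel of $g(\bar x)$, its last block is $\preceq-tI$. Hence
\[
y(t)=\bar y+tK+t^{3/2}\eta\in\partial\Theta(\bar z)
\]
for small $t\ge0$. The nonanalytic arc $(\bar x,y(t))$ consists of KKT points for the data $f(x)-t\langle K,Jx\rangle$ and $G(x)$.

Suppose now that A1 holds and that ${\cal A}_W(d,\eta)=0$, with $W\in\partial_BP(\bar w)$ and $(d,\eta)\ne0$. By Proposition \ref{reg}(i), we may normalize $\|d\|=1$. Curve selection in the semialgebraic graph of $\D P$ gives an analytic arc $w(t)$ starting at $\bar w$ such that $P$ is differentiable at $w(t)$ for $t>0$ and $\D P(w(t))\to W$. No eigenvalue of $w(t)$ is identically a kink. We can therefore choose $\sigma=N+\frac12$, with $N$ an integer, so large that the last assertion of Proposition \ref{B12} applies. Put
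\[
x(t)=\bar x+t^\sigma d,\qquad z(t)=P(w(t)+t^\sigma\eta),\qquad y(t)=w(t)+t^\sigma\eta-z(t).
\]
Then $y(t)\in\partial\Theta(z(t))$.

Say that an arc is {\it of type $v$} if it equals $\alpha(t)+t^\sigma\beta(t)$ with $\alpha,\beta$ analytic and $\beta(0)=v$. Since $2\sigma$ is an integer, an analytic mapping $\varphi$ sends such an arc to an arc of type $\D\varphi(\alpha(0))v$. By B1, $z(t)$ is analytic in $\sqrt t$. By (\ref{B2}), its half-integer powers have exponent at least $\sigma$, and the coefficient of $t^\sigma$ is $W\eta$. Thus $x(t)$, $z(t)$ and $y(t)$ are of types $d$, $W\eta$ and $\eta-W\eta$.

Since $W\eta=Jd$, we have
\[
z(t)-G(x(t))=r_0(t)+t^\sigma r_1(t),
\]
with $r_0,r_1$ analytic and zero at $t=0$. Define
\[
G(x,t)=G(x)+r_0(t)+\langle d,x-\bar x\rangle\,r_1(t),
\]
so that $G(x(t),t)=z(t)$. Since $Hd+J^*(\eta-W\eta)=0$, we likewise have
\[
\nabla f(x(t))+\D_xG(x(t),t)^*y(t)=s_0(t)+t^\sigma s_1(t),
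\]
with $s_0,s_1$ analytic and zero at $t=0$. The symmetric matrix $S=s_1d^T+ds_1^T-\langle d,s_1\rangle dd^T$ satisfies $Sd=s_1$. Define
\[
f(x,t)=f(x)-\langle s_0(t),x-\bar x\rangle-\tfrac12\langle x-\bar x,S(t)(x-\bar x)\rangle.
\]
Then $(x(t),y(t))$ is a Puiseux arc of KKT points of an analytic perturbation of the data, and $x(t)$ is not analytic. \qed

Under A1 and A2, we can also say exactly how the two sides of the path meet.

\begin{theorem}\label{path}
Suppose that A1 and A2 hold. For every analytic deformation and small $|t|$, system (\ref{def}) has a unique solution $(x(t),y(t))$ near $(\bar x,\bar y)$. It is a convergent power series in $t$ for $t\ge0$, and another one for $t\le0$.

Let $\lambda_i(t)$ be the analytic eigenvalues of the matrix blocks of $w(t)$ for $t\ge0$. Let $l$ be the least odd integer that is the order of vanishing of some $\lambda_i(t)-\kappa$, where $\kappa$ is a kink of the same block. If there is no such integer, the two series coincide. Otherwise they agree up to order $l-1$ and differ at order $l$.
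\end{theorem}

\pf The first part follows from Lemma \ref{inv} and Propositions \ref{B12} and \ref{reg}(ii).

Let $x_+,y_+,w_+,z_+$ be the analytic continuations to $t<0$ of the arcs $x,y,w,P(w)$ on $t\ge0$. The identities
\[
a(x_+,y_+,t)=0,\qquad b(x_+,y_+,t)=z_+,\qquad w_+=z_++y_+
\]
persist. In a Rellich basis, $z_+$ applies to $\lambda_i(t)$ the affine piece of $\pi$ that is valid for $t>0$. This piece remains valid for $t<0$ unless $\lambda_i(t)-\kappa$ vanishes to odd order for some kink. In that case it differs from $\pi(\lambda_i(t))$ by $\pm(\lambda_i(t)-\kappa)$.

If there is no odd order, then $z_+=P(w_+)$, and $(x_+,y_+)$ is the solution for $t<0$. Otherwise $\|z_+-P(w_+)\|$ has exact order $|t|^l$ for $t<0$. Then $\Phi(x_+,w_+,t)=O(|t|^l)$, and (\ref{low}) gives $\|(x,y)-(x_+,y_+)\|=O(|t|^l)$. On the other hand, the Lipschitz function $b-P(b+y)$ vanishes at $(x,y,t)$ and equals $z_+-P(w_+)$ at $(x_+,y_+,t)$. So the same distance is at least a positive multiple of $|t|^l$. \qed

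In particular, such a path is $C^2$ at $t=0$ whenever it is $C^1$ there. As an illustration, let $f$ be analytic and strongly convex on ${\cal S}^q$. Then A1 and A2 hold for $\min_X f(X)+\|\tau X\|_*$ at every $\tau>0$. On a compact interval of positive weights, the regularization path therefore consists of finitely many pieces, each analytic up to and including its endpoints.

We turn to the central path, which is defined by replacing the semidefinite complementarity condition with
\[
g(x)\succ0,\qquad\Gamma\succ0,\qquad g(x)\Gamma=\nu I.
\]
For linear semidefinite programs, this path is analytic in $\nu$ under strict complementarity \cite{Hal}. It is analytic in $\nu^{1/4}$ for a class of problems without strict complementarity \cite{CFM}, and in some root of $\nu$ in general \cite{BM}. For sufficient linear complementarity problems the square root is enough \cite{SW}.

\begin{corollary}\label{central}
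Suppose that A1 and A2 hold. For small $\nu>0$ there is a unique central point near $(\bar x,\bar y)$, and it is a convergent power series in $\sqrt\nu$. If $g(\bar x)+\bar\Gamma$ is singular, it is not a power series in $\nu$.
\end{corollary}

\pf Put $t=\sqrt\nu$. The central points are the zeros of (\ref{Phi}) for the constant deformation, with $P_t$ in place of $P$. The mapping $(w,t)\mapsto P_t(w)$ is Lipschitz and semialgebraic. It preserves analytic arcs by Rellich's theorem, because the square root of a sum of squares of analytic arcs is an analytic arc. Now apply Lemma \ref{inv} and Proposition \ref{reg}(ii).

If $g(\bar x)+\bar\Gamma$ is singular, then $g(x)$ and $\Gamma$ have a pair of eigenvalues that both tend to zero and have product $\nu$. One of them is at least $\sqrt\nu$. Since eigenvalues are Lipschitz, the distance from the central point to $(\bar x,\bar y)$ is not $O(\nu)$. \qed

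For the primal path, nondegeneracy can be exchanged for strict complementarity. The multipliers need not then be unique, and a different argument is required.

\begin{theorem}\label{nocq}
Suppose that A2 and strict complementarity hold at $(\bar x,\bar y)$. No constraint qualification is assumed. If $(x(t),y(t))$ is a Puiseux arc of KKT points of an analytic perturbation of the data, starting at $(\bar x,\bar y)$, then $x(t)$ is analytic.
\end{theorem}

\pf We first reduce to equality constraints. Near $\bar z$, let ${\cal M}$ be the analytic manifold of triples $(Z,0,S)$ whose matrix blocks have the same ranks as those of $\bar z$. Its tangent space at $\bar z$ is $\E_+$. Locally ${\cal M}=\{\Xi=0\}$ for an analytic submersion $\Xi$, and $\Theta$ agrees on ${\cal M}$ with an analytic function $\vartheta$. Since $\E_K=\{0\}$, the mapping $P$ is analytic near $\bar w$ and takes values in ${\cal M}$ there.

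If $z\in{\cal M}$ and $y\in\partial\Theta(z)$, then $z$ minimizes $\vartheta-\langle y,\cdot\rangle$ on ${\cal M}$. Hence
\[
y=\nabla\vartheta(z)+\D\Xi(z)^*u,
\]
where $u$ is an analytic function of $(z,y)$. Let $\bar u$ be its value at $(\bar z,\bar y)$. Differentiate this identity along $z=P(w)$, $y=w-P(w)$ at $\bar w$ in a direction $\eta$, and take the inner product with $\zeta=\Omega\eta$. We obtain
\[
\langle\zeta,\nabla^2(\vartheta+\langle\bar u,\Xi\rangle)(\bar z)\zeta\rangle=\langle\Omega\eta,\eta-\Omega\eta\rangle=\Upsilon(\zeta)\qquad\mbox{for all }\zeta\in\E_+.
\]
Put $\varphi=f+\vartheta\circ G$, $\psi=\Xi\circ G$ and ${\cal L}=\varphi+u^T\psi$, using the perturbed data. There is then a Puiseux arc $u(t)$ starting at $\bar u$ with
\begin{equation}\label{eq}
\psi(x(t),t)=0,\qquad\nabla_x{\cal L}(x(t),u(t),t)=0.
\end{equation}
By A2, $M=\nabla^2_{xx}{\cal L}(\bar x,\bar u,0)$ is positive definite on $\ker\D_x\psi(\bar x,0)$.

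Suppose that $x(t)$ has the form (\ref{puis}). Write $x$ and $u$ as power series in $s=t^{1/N}$. The identities (\ref{eq}) hold for small complex $s$. Replacing $s$ by $e^{2\pi{\rm i}/N}s$ leaves $t$ unchanged, so it gives a complex solution $(x',u')$ of (\ref{eq}) with the same limit. Moreover,
\[
x'-x=(\chi-1)t^\sigma v+o(t^\sigma),\qquad\chi=e^{2\pi{\rm i}\sigma}\ne1.
\]
From $\psi(x',t)=\psi(x,t)=0$ we get $\D_x\psi(\bar x,0)v=0$. Taylor's formula for ${\cal L}(\cdot,u,t)$ at $x$ gives
\[
\varphi(x',t)-\varphi(x,t)=\tfrac12(\chi-1)^2t^{2\sigma}v^TMv+o(t^{2\sigma}).
\]
Taylor's formula for ${\cal L}(\cdot,u',t)$ at $x'$ gives the same expression for $\varphi(x,t)-\varphi(x',t)$. Adding the two yields $v^TMv=0$, a contradiction. \qed

\subsection{The augmented Lagrangian method}

Let $\bar x$ be a strict local minimizer, as is guaranteed by A2 and the standard second order sufficiency theorem \cite{BS}. Fix a closed ball $\mathbb B$ centered at $\bar x$ on which it is the only minimizer of (SDNOP). This ball does not depend on $c$.

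\begin{theorem}\label{alm}
Suppose that A1 and A2 hold. For every $y^0\in\E$ and every integer $k\ge1$, there is $\bar c=\bar c(y^0,k)$ with the following property. For $c\ge\bar c$ and $j=1,\dots,k$, the function $L_c(\cdot,y^{j-1})$ has a unique minimizer $x^j$ on $\mathbb B$, and
\begin{equation}\label{series}
(x^j,y^j)=(\bar x,\bar y)+\sum_{i=j}^\infty c^{-i}v_{ji},
\end{equation}
where the series converges and its coefficients do not depend on $c$. With $e_0=y^0-\bar y$, the coefficient $v_{jj}=(d_j,e_j)$ is the unique solution of
\begin{equation}\label{lead}
Hd_j+J^*e_j=0,\qquad Jd_j+e_{j-1}=P'(\bar w;\,Jd_j+e_{j-1}+e_j),
\end{equation}
where $P'$ denotes the directional derivative.
\end{theorem}

\pf Put $t=1/c$. Assume inductively that $y^{j-1}(t)$ is an analytic arc with $y^{j-1}(t)=\bar y+t^{j-1}e_{j-1}+O(t^j)$. This holds for $j=1$.

Let $x^j$ be any minimizer on $\mathbb B$. Taking $z=\bar z$ in (\ref{al}) gives
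\[
L_c(x^j,y^{j-1})\le L_c(\bar x,y^{j-1})\le f(\bar x)+\Theta(\bar z).
\]
Since $\Theta\ge0$ and $y^{j-1}$ is bounded, $G(x^j)-z^j\to0$ as $c\to\infty$. By lower semicontinuity, every cluster point of $x^j$ minimizes (SDNOP) on $\mathbb B$. So $x^j\to\bar x$ and $z^j\to\bar z$, and (\ref{step}) holds for large $c$.

If $y^j$ were unbounded, a cluster point of $y^j/\|y^j\|$ would be a nonzero element of $\ker J^*$ normal to ${\rm dom}\,\Theta$ at $\bar z$. This contradicts A1. Any cluster point $\hat y$ of $y^j$ is a multiplier at $\bar x$, so $\hat y-\bar y\in\ker J^*\cap\E_+^\perp=\{0\}$. Hence $y^j\to\bar y$.

For large $c$, the point $(x^j,y^j)$ is therefore the unique local solution of the analytic deformation
\[
a=\nabla_xL(x,y),\qquad b=G(x)+t\,(y^{j-1}(t)-y).
\]
By Theorem \ref{path}, it is an analytic arc. Since $\Phi(\bar\xi,t)=(0,\,t(y^{j-1}(t)-\bar y))=O(t^j)$, inequality (\ref{low}) shows that the terms of orders $1,\dots,j-1$ vanish. This proves (\ref{series}).

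Comparing the terms of order $t^j$ in $a=0$ and $b=P(b+y)$ gives (\ref{lead}). By Lemma \ref{W} and the mean value theorem, $P'(\bar w;\eta)-P'(\bar w;\eta')=W(\eta-\eta')$ for some $W\in{\cal W}$. The difference $(d,e)$ of two solutions of (\ref{lead}) thus satisfies ${\cal A}_W(d,Jd+e)=0$, and so it is zero. \qed

The convergence of (\ref{series}) extends the extrapolation principle of \cite{FM} to points without strict complementarity. It shows that $k$ independent subproblems, solved exactly and with the same multiplier, give an error bound of the same form as $k$ successive multiplier updates.

\begin{corollary}
Suppose that A1 and A2 hold, and fix $y^0$. Let $v(c)=(x^1,y^1)$ be the first iterate with penalty parameter $c$. There are constants $C,\varrho>0$, depending on $y^0$, such that for all $c\ge\varrho$, all $k\ge1$ and all distinct $c_1,\dots,c_k\ge c$,
\[
\Big\|\sum_{j=1}^k\Big(\prod_{i\ne j}\frac{c_j}{c_j-c_i}\Big)v(c_j)-(\bar x,\bar y)\Big\|\le C\Big(\frac\varrho c\Big)^k.
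\]
\end{corollary}

\pf By Theorem \ref{alm}, $v(1/t)$ extends holomorphically to a neighborhood of a disc $|t|\le R$, on which it is bounded by some $C$. Its value at $0$ is $(\bar x,\bar y)$. The displayed sum is the value at $0$ of its interpolation polynomial with nodes $t_j=1/c_j$. By Hermite's contour formula, the error is at most $C\prod_jt_j/(R-t_j)$. Take $\varrho=2/R$. \qed

Finally, we show that neither assumption can be omitted from Theorem \ref{alm}. In both examples the nuclear norm term is absent, $(\bar x,\bar y)=(0,0)$, $h(x)=s$, and the method starts from $\mu^0=-1$, $\Gamma^0=0$. Both satisfy the strict Robinson constraint qualification and the ordinary second order sufficient condition, which are the hypotheses of \cite{KS}.

\medskip\noindent{\bf Example 4.1} (A2 without A1). This example is modeled on \cite[Example 4.54]{BS}. Let $x=(u,v,s)$ and
\[
f=\tfrac12u^2+\tfrac12(v+s)^2+\tfrac12s^2,\qquad g=\begin{pmatrix}u&s^2\\ s^2&v\end{pmatrix}.
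\]
Here $H\succ0$, but A1 fails. The first iterate satisfies $x\to0$ as $t=1/c\to0$, and stationarity gives $\Gamma_{11}=u$ and $\Gamma_{22}=v+s$. Hence $\Gamma\to0$. Stationarity in $s$ then gives $\mu=-1+s/t\to0$, so $s\sim t$.

The matrix $S=g+t\Gamma$ is positive semidefinite, and $S\Gamma=0$. From $S_{22}=(1+t)\Gamma_{22}-s\ge0$ we get $\Gamma_{22}>0$. Also $S\ne0$, since otherwise $\Gamma_{11}=0$, $\Gamma_{12}=0$ and $s=0$. Both matrices thus have rank one:
\[
\Gamma=\gamma\begin{pmatrix}r^2&-r\\-r&1\end{pmatrix},\qquad S=(1+t)\gamma r^2\begin{pmatrix}1&r\\ r&r^2\end{pmatrix},\qquad\gamma>0.
\]
The $(2,2)$ and $(1,2)$ entries of $S=g+t\Gamma$ give
\[
(1+t)\gamma(1-r^4)=s,\qquad\gamma r\big((1+t)r^2+t\big)=s^2.
\]
Hence $r\sim t^{1/3}$ and $\gamma\sim t$. Therefore $u\sim c^{-5/3}$ and $\Gamma_{12}\sim-c^{-4/3}$.

If instead $s=t$ is treated as a parameter of the data, the KKT system becomes $\gamma(1-r^4)=t$, $\gamma r^3=t^2$, and again $u\sim t^{5/3}$. So A2 alone does not make the primal path analytic when the additional hypotheses of Theorems \ref{path} and \ref{nocq} both fail.

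\medskip\noindent{\bf Example 4.2} (A1 without A2). Let $x=(u,v,r,s)$ and
\[
f=\tfrac12(u-s)^2+\tfrac12r^2+\tfrac14v^4-s^4v,\qquad g=\begin{pmatrix}u+v&r\\ r&u-v\end{pmatrix}.
\]
Here $J$ is onto. The Hessian is positive on the nonzero vectors of the critical cone $\{s=0,\ u\ge\sqrt{v^2+r^2}\}$, but A2 fails in the direction of $v$. On a small ball, the function $f-s+cs^2/2$ is minimized at $u=s$, $r=0$, $v=s^{4/3}$, with $s\sim1/c$. At this point $g\succ0$, so the nonnegative penalty on $g$ vanishes. The point is therefore the first iterate, and $v\sim c^{-4/3}$.

\section{Conclusions}

For semidefinite nuclear norm problems with analytic data, B-regularity is exactly the condition that excludes fractional powers from all KKT paths. Under constraint nondegeneracy and the strong second order sufficient condition, the loss of strict complementarity causes at most a kink of odd order. Under the same conditions, the $O(1/c)$ estimates of \cite{SSZ,ZZW} bound the first term of a convergent series in $1/c$. The results concern one parameter at a time, and we have not bounded the radius of convergence, which depends on the deformation and on the initial multiplier. Theorem \ref{gen} applies to any other convex function whose proximal mapping is semialgebraic and satisfies Assumptions B1 and B2.

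\end{document}
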